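\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{A}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cN}{\mathcal N}
\newcommand{\cF}{\mathcal F}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lin}[1]{\langle #1\rangle}

\title{The Optimal Filter for Privacy Noise Clips the Hessian Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Filtering privatized gradients improves differentially private (DP) training in practice, but the guarantees known for such filters gain only a constant factor over DPSGD. We determine how much filtering can gain on non-convex objectives. Suppose the curvature is bounded by a matrix with eigenvalues $h_i$ and the Hessian is $L_2$-Lipschitz. In the standard analysis, the privacy budget that DPSGD needs to reach gradient norm $\alpha$ is proportional to $\alpha^{-4}\sum_i h_i$. We prove that a moving-average filter, placed outside the feedback loop, replaces the trace by the \emph{clipped trace} $\sum_i\min\{h_i,\sqrt{L_2\alpha}\}$. The filter uses no eigenvectors, and its guarantee does not involve the dimension. Under a mild condition on the spectrum, we also prove that no post-processing does better, even if it is nonlinear, adaptive, and knows the curvature matrix. For $h_i=i^{-a}$ with $a>1$, $N$ samples and privacy level $\epsilon$, the optimal error is $(N\epsilon)^{-4a/(7a+1)}$ instead of $(N\epsilon)^{-1/2}$. Smoothness of order $p$ lowers the clipping level to order $\alpha^{1-1/p}$. This is again tight when the stiff subspace is known.
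\end{abstract}

\section{Introduction}
DP training clips per-sample gradients and adds Gaussian noise to their average (Abadi et al., 2016). Any later processing of the noisy gradients is free in terms of privacy, so denoising them is an attractive way to recover accuracy. Zhang et al.\ (2024a) observed that gradients vary slowly along a run while DP noise is white, and proposed the low-pass filter DOPPLER. Their analysis assumes an auto-correlation pattern for the trajectory and improves the DPSGD bound by a constant factor.

This leaves the basic questions about filtering open. Can a filter improve the \emph{rate}, in particular when the model is very large? Which property of the objective decides the gain? How far is a simple linear filter from the best possible denoiser?

We answer these questions with one formula. Let $G$ bound the gradients, let $\Delta$ bound the initial gap, and let $h_1\ge h_2\ge\dots$ be the curvature bounds. The best post-processing reaches gradient norm of order $\alpha$ when
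\begin{equation}\label{eq:law}
\frac{N^2\epsilon^2}{\ln(1/\delta)}\;\asymp\;\frac{G^2\Delta}{\alpha^4}\sum_i\min\{h_i,\mu\},
\end{equation}
where the cutoff $\mu$ depends on higher-order smoothness. Theorem~\ref{thm:tradeoff} gives the precise conditions. Our \textbf{contributions} are:
\begin{itemize}
\item \textbf{A dimension-free gain in the rate.} If the Hessian is Lipschitz, DPSGD followed by a moving average attains \eqref{eq:law} with $\mu=\sqrt{L_2\alpha}$ (Theorem~\ref{thm:avg}). The proof compares DPSGD with its time reversal in the stiff directions only.
\item \textbf{A lower bound for every filter.} No use of the privatized gradients beats \eqref{eq:law} (Theorem~\ref{thm:lower}). This covers adaptive clipping thresholds and noise schedules, unlimited memory and computation, and correlated noise.
\item \textbf{All orders of smoothness.} The lower bound holds for every order $p$. A look-ahead filter that knows the stiff subspace matches it (Theorem~\ref{thm:look}). With first-order smoothness alone, $\mu=\infty$ and plain DPSGD is optimal among all filters.
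\end{itemize}

\section{Preliminaries}
\subsection{Notations \& assumptions}
We minimize $F(x)=\frac1N\sum_{i=1}^Nf(x;\xi_i)$ over $x\in\R^d$, with $N\ge2$. Norms are Euclidean or operator norms. Fix an integer $p\ge1$ and let $F\in C^{p+1}$.

\begin{assumption}[Bounded gradient and gap]
$\norm{\nabla f(x;\xi)}\le G$ for all $x,\xi$, and $F(0)-\inf F\le\Delta$.
\end{assumption}
\begin{assumption}[Curvature envelope]
There is a nonzero matrix $H\succeq0$, with eigenvalues $h_1\ge\dots\ge h_d$, such that $\norm{\nabla F(x)-\nabla F(y)}\le\norm{H(x-y)}$ for all $x,y$.
\end{assumption}
\begin{assumption}[Smoothness of order $p$]
$\norm{\nabla^{q+1}F(x)}\le L_q$ for all $x$ and $2\le q\le p$.
\end{assumption}

A2 with $H=LI$ is $L$-smoothness. In general A2 says $(\nabla^2F)^2\preceq H^2$, which implies $\nabla^2F\preceq H$ because the matrix square root is monotone. Conversely, $-H'\preceq\nabla^2F\preceq H'$ implies A2 with $H=(\norm{H'}H')^{1/2}$. A3 is void for $p=1$ and is the Lipschitz Hessian condition for $p=2$.

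For a target accuracy $\alpha$, define the \emph{cutoff} and the \emph{clipped trace}
\[
\mu=\min_{2\le q\le p}L_q^{1/q}\alpha^{1-1/q}\quad(\mu=\infty\text{ if }p=1),\qquad
\Lambda=\sum_{i=1}^d\min\{h_i,\mu\}.
\]
We call the eigenvectors with $h_i>\mu$ \emph{stiff} and the others \emph{flat}.

\subsection{Differential privacy and filtered optimizers}
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in S]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in S]+\delta$ for all events $S$ and all datasets that differ in one sample (Dwork and Roth, 2014). Write $\mathrm{clip}(g,C)=g\min\{1,C/\norm g\}$.

\begin{definition}[Filtered optimizer with budget $P$]\label{def:filter}
At each of finitely many steps, the optimizer chooses a point $x_t$, a nonempty batch $\mathcal B_t$, a threshold $C_t$ and a noise level $\sigma_t$. It receives
\[
g_t=\frac1{|\mathcal B_t|}\sum_{i\in\mathcal B_t}\mathrm{clip}(\nabla f(x_t;\xi_i),C_t)+w_t,\qquad w_t\sim\cN(0,\sigma_t^2I).
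\]
Its choices and its output $\hat x$ are arbitrary randomized measurable functions of what it has received, subject to $\sum_tC_t^2/\sigma_t^2\le P$.
\end{definition}

DPSGD, DPAdam and DOPPLER with any coefficients are filtered optimizers. The calibration $\sigma^2\asymp C^2T\ln(1/\delta)/(N\epsilon)^2$ of Abadi et al.\ (2016) for $T$ steps corresponds to $P\asymp N^2\epsilon^2/\ln(1/\delta)$.

As a baseline, consider full-batch DPSGD with $C=G$ and stepsize $\eta\le1/h_1$. Each step lowers $\E F$ by at least $\frac\eta2\E\norm{\nabla F(x_t)}^2-\frac12\eta^2\sigma^2\tr H$. With $\eta T=\Delta/\alpha^2$ and $\eta\sigma^2=\alpha^2/\tr H$, a uniformly random iterate has $\E\norm{\nabla F}^2\le3\alpha^2$. The budget used is
\begin{equation}\label{eq:base}
P_0=G^2\Delta\tr H/\alpha^4 .
\end{equation}

\subsection{Related work}
\textbf{Noise reduction in DP training:} DOPPLER and the Kalman-filter method DiSK (Zhang et al., 2025) have constant-factor guarantees. Weight averaging is a known practical aid (De et al., 2022). Dimension-free analyses replace $d$ by the trace of a curvature bound or a similar quantity (Li et al., 2022; Ma et al., 2022; Zhang et al., 2024b). Private SpiderBoost (Arora et al., 2023) reaches $\tilde O((\sqrt d/N\epsilon)^{2/3})$ for smooth per-sample losses. Like DiSK, it combines gradients of the same sample at two points \emph{before} adding noise, so it falls outside Definition~\ref{def:filter}.

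\textbf{Averaging and extrapolation:} Iterate averaging is classical (Polyak and Juditsky, 1992), and its error on least squares is governed by an effective dimension (Dieuleveut and Bach, 2016). On non-convex functions the iterates of SGD can need $\alpha^{-4}$ steps even if the Hessian is Lipschitz (Drori and Shamir, 2020). Fang et al.\ (2019) obtain $\tilde O(\alpha^{-3.5})$ by averaging over windows delimited by Euclidean distance. Cutkosky and Mehta (2020) obtain $O(\alpha^{-3.5})$, and He (2024) obtains $\tilde O(\alpha^{-3-1/p})$, by normalized extrapolation. These upper bounds scale with the total noise variance, which is proportional to $d$ for DP noise. To our knowledge, Theorem~\ref{thm:avg} is the first dimension-free improvement in rate over \eqref{eq:base} by post-processing.

\textbf{Lower bounds:} The $\alpha^{-4}$ bound of Arjevani et al.\ (2023) uses specially designed noise and a dimension that grows with $1/\alpha$. Menart and Nikolov (2025) bound the number of gradient evaluations of private convex optimizers. For exact function values, Xia and Yuan prove $\Omega(d\alpha^{-2})$ in high dimension; see Peng et al.\ (2026), who also study trace bounds. Zhou et al.\ (2026) and Ou et al.\ (2027) show that gradient descent is optimal for exact gradients in fixed dimension. The latter also use nested rooms with hidden exits, and hidden descending paths go back to Aldous (1983) and Aaronson (2006). We need a landscape that resists arbitrarily many noisy queries, charges a further factor of the dimension, and has bounded derivatives of all orders. We construct one in Appendix~\ref{app:lower}.

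\section{A signal processing perspective}
This section is heuristic and is not used in the proofs. Measure time by $\eta t$ and put $\zeta=\eta\sigma^2$. Along a quadratic direction of curvature $h$, DPSGD is itself a low-pass filter. The transfer function from DP noise to the true gradient has magnitude $h/|h+\mathrm i\omega|$, so it passes noise power $\zeta h/2$. Summing over directions gives the trace in \eqref{eq:base}.

Now pass the iterates through a second one-pole filter with cutoff $\mu$. The noise power becomes
\[
\frac\zeta2\cdot\frac{h\mu}{h+\mu}\asymp\zeta\min\{h,\mu\}.
\]
Noise in stiff directions has high frequency and is removed. Noise in flat directions is as slow as the signal and stays. Thus a cutoff in frequency acts as a cutoff in the Hessian spectrum, without any knowledge of the eigenvectors.

The cutoff cannot be arbitrarily low. During the filter's memory $1/\mu$, a gradient of size $\alpha$ moves the iterate by $\alpha/\mu$. Averaging commutes with $\nabla F$ only up to $L_2(\alpha/\mu)^2$, and this is at most $\alpha$ exactly when $\mu\ge\sqrt{L_2\alpha}$. The difficulty is to justify this picture when the Hessian is indefinite and changes along the run.

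\section{The proposed filters}
For $p\ge2$ put
\[
\lambda=\alpha/\mu,\qquad K=\Delta/(\alpha\lambda),\qquad J=\lceil K\rceil .
\]
Both algorithms use full batches and $C=G$, so clipping is inactive.

\begin{algorithm}[ht]
\caption{DPSGD with an open-loop low-pass filter ($p=2$)}\label{alg:avg}
\begin{algorithmic}[1]
\STATE Set $W=\lceil G^2/\alpha^2\rceil$, $T=JW$, $\eta=1/(\mu W)$, $\sigma^2=\alpha^2/(\eta\Lambda)$.
\STATE Draw $x_0\sim\cN(0,r^2I)$ with $r^2=\Delta/\tr H$.
\STATE For $t=0,\dots,T-1$, set $x_{t+1}=x_t-\eta g_t$. \hfill\textit{\# Plain DPSGD}
\STATE Output $\hat x=\frac1W\sum_{k=0}^{W-1}x_{jW+k}$, with $j$ uniform in $\{0,\dots,J-1\}$. \hfill\textit{\# Filter}
\end{algorithmic}
\end{algorithm}

\textbf{Connection to DOPPLER:} The sliding average $\bar x_t=\frac1W\sum_{k<W}x_{t-k}$ satisfies $\bar x_{t+1}=\bar x_t-\frac\eta W\sum_{k<W}g_{t-k}$. This is the DOPPLER update with a boxcar filter. The difference is that gradients are evaluated at $x_t$ and not at $\bar x_t$, so the filter adds no delay to the feedback loop. Algorithm~\ref{alg:avg} needs one extra buffer, and it uses $H$ only through the two numbers $\tr H$ and $\Lambda$.

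\textbf{Higher-order smoothness:} Write $x=(u,v)$ for the stiff and flat coordinates, and $g^u,g^v$ for the corresponding parts of a fresh privatized gradient. Fix $c_0,\dots,c_{p-1}$ with $\sum_ic_i\pi(i)=\pi'(0)$ for all polynomials $\pi$ of degree below $p$. Algorithm~\ref{alg:look} tracks the stiff gradient by extrapolation, in the spirit of He (2024), and takes long steps in the flat directions.

\begin{algorithm}[ht]
\caption{Look-ahead filter ($p\ge2$, stiff subspace known)}\label{alg:look}
\begin{algorithmic}[1]
\STATE Set $(u,v)=0$, $\sigma_0^2=\alpha^2\mu/\Lambda$, $W=\lceil(h_1+L_2\lambda)/\mu\rceil$.
\FOR{$J$ rounds}
\STATE $u_0=u$ and $m_0=g^u(u_0,v)$, with noise variance $\sigma_0^2$.
\FOR{$k=0,\dots,W-1$}
\STATE $e_k=-m_k/\norm{m_k}$ and $u_{k+1}=u_k+(\lambda/W)e_k$.
\STATE $m_{k+1}=m_k+\frac1W\sum_ic_i\,g^u(u_k+i\lambda e_k,v)$, each query with noise variance $W\sigma_0^2$.
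\ENDFOR
\STATE $u\leftarrow u_W$, then $v\leftarrow v-g^v(u,v)/\mu$, with noise variance $\sigma_0^2$.
\ENDFOR
\STATE Output $(u_k,v)$ from a uniformly random inner step. (With no stiff directions, $u$ is empty.)
\end{algorithmic}
\end{algorithm}

\section{Theoretical analysis}
\subsection{Convergence analysis}
\begin{theorem}[Open-loop filter]\label{thm:avg}
Assume A1--A3 with $p=2$. If $\alpha\le G$ and $K\ge\ln(e+P_0)$, then Algorithm~\ref{alg:avg} has budget at most $2G^2\Delta\Lambda/\alpha^4$ and satisfies $\E\norm{\nabla F(\hat x)}\le70\alpha$.
\end{theorem}

Here $K=\Delta\sqrt{L_2}\,\alpha^{-3/2}$, so both conditions hold for all small $\alpha$. The number of steps is $O(KG^2/\alpha^2)$, which is also independent of $d$.

The descent lemma cannot prove this theorem, because it charges every direction its full curvature at every step. We use instead that a reversible Markov chain spreads no faster than its own noise, whatever the potential. The underlying forward--backward decomposition is due to Lyons and Zheng (1988); see also Naor et al.\ (2006). DPSGD is neither stationary nor reversible. We show that its relative entropy to a process that runs backward in the stiff coordinates is paid for by $\Delta$ and the flat trace.

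\begin{theorem}[Look-ahead filter]\label{thm:look}
Assume A1--A3 with $p\ge2$ and $K\ge1$. Algorithm~\ref{alg:look} has budget at most $2(p+2)G^2\Delta\Lambda/\alpha^4$ and satisfies $\E\norm{\nabla F(\hat x)}=O_p(\alpha)$.
\end{theorem}
Both theorems are proved in Appendix~\ref{app:upper}.

\subsection{A lower bound for every filter}
Let $d'$ be the number of indices with $\min\{h_i,\mu\}\ge\alpha^2/\Delta$, and put
\[
\Lambda^\flat=\sum_{50\le i\le d'}\min\{h_i,\mu\}.
\]
This is $\Lambda$ without the first $49$ directions and the extremely flat ones.

\begin{theorem}[Limit of post-processing]\label{thm:lower}
For each $p\ge1$ there is $c_p>0$ with the following property. Fix $H$ and the other parameters, with $\Delta\min\{h_1,\mu\}\le G^2$ and $\Lambda^\flat>0$, and let $D\ge1$. For every filtered optimizer with budget $P\le D\,G^2\Delta\Lambda^\flat/\alpha^4$, there are a loss and a dataset satisfying A1--A3 on which
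\[
\E\norm{\nabla F(\hat x)}\ge c_p\alpha/\sqrt D .
\]
The optimizer may know $H$. Each per-sample loss is $F$ plus a linear function.
\end{theorem}
The proof is in Appendix~\ref{app:lower}.

\textbf{Correlated noise:} Suppose the threshold $C$ is fixed and the noise has covariance $\Sigma\otimes I$ across steps, with $\Sigma\succ0$, as in matrix mechanisms (Kairouz et al., 2021). Put $P=C^2\max_{s\in\{\pm1\}^T}s^\top\Sigma^{-1}s$. For fixed batches, the triangle inequality over the $N$ samples shows that $\sqrt P$ is at most $N$ times the $\ell_2$ sensitivity of the whitened mechanism. The $\pi/2$ theorem of Nesterov (1998), in dual form, gives a diagonal $Q\succeq\Sigma^{-1}$ with $C^2\tr Q\le\pi P/2$. Since $\Sigma\succeq Q^{-1}$, an optimizer receiving independent noise of variances $1/Q_{tt}$ can add the remaining noise itself. So Theorem~\ref{thm:lower} also covers correlated noise, at the cost of a factor $\pi/2$ in $P$.

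\subsection{Privacy guarantee}
With full batches and a fixed noise schedule, the sensitivity of step $t$ is $2C_t/N$. By composition the run is $\rho$-zCDP with $\rho=2P/N^2$, and hence $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP (Bun and Steinke, 2016). Both algorithms are therefore $(\epsilon,\delta)$-DP whenever $\epsilon\le8\ln(1/\delta)$ and their budget is at most
\[
P_{\epsilon,\delta}=\frac{N^2\epsilon^2}{32\ln(1/\delta)}.
\]
Combining this with \eqref{eq:base} and Theorems~\ref{thm:avg}--\ref{thm:lower} gives the main result.

\begin{theorem}[Optimal privacy-utility trade-off]\label{thm:tradeoff}
Let $\alpha$ solve $P_{\epsilon,\delta}=2(p+2)G^2\Delta\Lambda/\alpha^4$. Suppose that $\alpha\le G$, $\Delta\min\{h_1,\mu\}\le G^2$, $K\ge\ln(e+P_0)$ if $p\ge2$, and $\Lambda\le D\Lambda^\flat$. Then
\[
\inf_{\text{filtered optimizers with budget }P_{\epsilon,\delta}}\ \ \sup_{\text{A1--A3}}\ \E\norm{\nabla F(\hat x)}\asymp\alpha,
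\]
with constants depending only on $p$ and $D$. The rate is attained by DPSGD for $p=1$, by Algorithm~\ref{alg:avg} for $p=2$, and by Algorithm~\ref{alg:look} for $p\ge3$. Only the last uses eigenvectors of $H$.
\end{theorem}

\subsection{Impact of the low-pass filter}
Optimal filtering divides the required budget \eqref{eq:base} by $\tr H/\Lambda$, up to constants. For the examples, let $G=\Delta=L_q=1$, let $\alpha$ be small, and omit factors of $\ln(1/\delta)$. For $p\ge2$ we then have $\mu=\alpha^{1-1/p}$.
\begin{itemize}
\item \textbf{Power-law spectrum.} Let $h_i=i^{-a}$ with $a>1$, and let $d\ge\alpha^{-1/a}$ be arbitrarily large. Then $\Lambda\asymp\Lambda^\flat\asymp\alpha^{(1-1/p)(1-1/a)}$, and the optimal error is
\[
(N\epsilon)^{-2/\left(4-(1-1/p)(1-1/a)\right)} .
\]
For $p=2$ this is $(N\epsilon)^{-4a/(7a+1)}$. A gain over the exponent $1/2$ needs both spectral decay and higher-order smoothness.
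\item \textbf{Flat spectrum.} For $H=I$ and $d\ge50$, the optimal error is $(\sqrt d/N\epsilon)^{2p/(3p+1)}$, and there is no subspace to know. Private SpiderBoost applies to our hard instances and has exponent $2/3$. So for every $p$, filtering after the noise is polynomially weaker than differencing before it.
\item \textbf{No gain.} If $p=1$, or if $h_1\le\mu$, then $\Lambda=\tr H$. In the range of Theorem~\ref{thm:tradeoff}, no filter then improves on DPSGD by more than a constant in the worst case. Thus a gain in rate for DOPPLER cannot follow from smoothness and bounded gradients alone.
\end{itemize}

\section{Conclusion and discussion}
Post-processing removes the cost of curvature above a cutoff set by higher-order smoothness, and it cannot remove the rest. For Lipschitz Hessians, one moving average attains this limit in any dimension.

\textbf{Limitations:} The constant in the lower bound is extremely small, so it does not exclude constant-factor gains of practical size. The upper bounds use full batches and inactive clipping, and A2 is stronger than a bound on the Hessian as a quadratic form. The bounds need not match if $\Lambda$ is carried by fewer than $50$ directions or by curvatures below $\alpha^2/\Delta$. For $p\ge3$, we do not know whether the optimal rate is attainable without the stiff subspace.

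\section*{References}
{\small
\begin{list}{}{\leftmargin1em\itemindent-1em\itemsep0pt\parsep0pt}
\item S. Aaronson (2006). Lower bounds for local search by quantum arguments. \emph{SIAM J. Comput.}
\item M. Abadi et al.\ (2016). Deep learning with differential privacy. \emph{CCS}.
\item D. Aldous (1983). Minimization algorithms and random walk on the $d$-cube. \emph{Ann. Probab.}
\item Y. Arjevani et al.\ (2023). Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}
\item R. Arora et al.\ (2023). Faster rates of convergence to stationary points in differentially private optimization. \emph{ICML}.
\item M. Bun, T. Steinke (2016). Concentrated differential privacy: simplifications, extensions, and lower bounds. \emph{TCC}.
\item A. Cutkosky, H. Mehta (2020). Momentum improves normalized SGD. \emph{ICML}.
\item S. De et al.\ (2022). Unlocking high-accuracy differentially private image classification through scale. Preprint.
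\item A. Dieuleveut, F. Bach (2016). Nonparametric stochastic approximation with large step-sizes. \emph{Ann. Statist.}
\item Y. Drori, O. Shamir (2020). The complexity of finding stationary points with stochastic gradient descent. \emph{ICML}.
\item C. Dwork, A. Roth (2014). \emph{The Algorithmic Foundations of Differential Privacy}.
\item C. Fang, Z. Lin, T. Zhang (2019). Sharp analysis for nonconvex SGD escaping from saddle points. \emph{COLT}.
\item C. He (2024). A stochastic first-order method with multi-extrapolated momentum for highly smooth unconstrained optimization. arXiv:2412.14488.
\item P. Kairouz et al.\ (2021). Practical and private (deep) learning without sampling or shuffling. \emph{ICML}.
\item X. Li et al.\ (2022). When does differentially private learning not suffer in high dimensions? \emph{NeurIPS}.
\item T. Lyons, W. Zheng (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque}.
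\item Y.-A. Ma, T. Marinov, T. Zhang (2022). Dimension independent generalization of DP-SGD for overparameterized smooth convex optimization. Preprint.
\item M. Menart, A. Nikolov (2025). On the gradient complexity of private optimization with private oracles. arXiv:2511.13999.
\item A. Naor, Y. Peres, O. Schramm, S. Sheffield (2006). Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. \emph{Duke Math. J.}
\item Yu. Nesterov (1998). Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optim. Methods Softw.}
\item W. Ou, A. Paudice, X. Wang (2027). Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization. arXiv:2612.42959.
\item Y. Peng, Z. Tang, W. Jia (2026). Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550.
\item B. Polyak, A. Juditsky (1992). Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}
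\item X. Zhang, Z. Bu, M. Hong, M. Razaviyayn (2024a). DOPPLER: differentially private optimizers with low-pass filter for privacy noise reduction. arXiv:2408.13460.
\item L. Zhang, B. Li, K. Thekumparampil, S. Oh, N. He (2024b). DPZero: private fine-tuning of language models without backpropagation. \emph{ICML}.
\item X. Zhang, Z. Bu, B. Balle, M. Hong, M. Razaviyayn, V. Mirrokni (2025). DiSK: differentially private optimizer with simplified Kalman filter for noise reduction. arXiv:2410.03883.
\item H. Zhou, C. Liu, T. Suzuki (2026). Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.
\end{list}}

\appendix
\section{Proof details for the upper bounds}\label{app:upper}
Write $x=(u,v)$ in the eigenbasis of $H$, with $u\in\R^n$ stiff and $v$ flat. Let $H_v$ be the flat block of $H$. Then $\norm{H_v}\le\mu$ and $n\mu+\tr H_v=\Lambda$. Since $K\ge1$, we have $\Delta\le J\alpha\lambda\le2\Delta$.

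\subsection{Proof of Theorem~\ref{thm:avg}}
The budget is $TG^2/\sigma^2=JG^2\Lambda/(\alpha^2\mu)\le2G^2\Delta\Lambda/\alpha^4$. Put $\zeta=\eta\sigma^2=\alpha^2/\Lambda$. The parameter choices give
\begin{equation}\label{eq:par}
n\zeta\le\alpha\lambda,\qquad\zeta\tr H_v\le\alpha^2,\qquad L_2\lambda^2=\alpha,\qquad\eta G\le\lambda/\sqrt W,\qquad\eta G^2\le\alpha\lambda .
\end{equation}
Let $a_t=\nabla_uF(x_t)$, $b_t=\nabla_vF(x_t)$, $\delta u_t=u_{t+1}-u_t$ and $\delta v_t=v_{t+1}-v_t$. Then
\[
\delta u_t=-\eta a_t+\xi_t,\qquad\delta v_t=-\eta b_t+\xi'_t,
\]
where $\xi_t,\xi'_t$ have independent $\cN(0,\eta\zeta)$ entries. If $n=0$, all terms involving $u$ are absent.

\textbf{Step 1: one iteration.} We move $v$ first and $u$ second. Since $\nabla^2F\preceq H$ and $\eta\mu\le1$,
\[
\E[F(u_t,v_{t+1})-F(x_t)]\le-\tfrac\eta2\E\norm{b_t}^2+\tfrac12\eta\zeta\tr H_v
\le-\tfrac\eta2\E\norm{b_t}^2+\tfrac{\alpha\lambda}{2W}.
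\]
The trapezoid rule along the move in $u$ gives
\[
F(x_{t+1})-F(u_t,v_{t+1})\le\tfrac12\lin{\delta u_t,a_t+a_{t+1}}
+\tfrac12\lin{\delta u_t,\nabla_uF(u_t,v_{t+1})-a_t}+\tfrac{L_2}{12}\norm{\delta u_t}^3 .
\]
Given $x_t$, the noise $\xi_t$ is independent of $v_{t+1}$. By A2 the middle term therefore has mean at most $\frac12\eta G\,\E\norm{H_v\delta v_t}$. By \eqref{eq:par},
\[
\E\norm{H_v\delta v_t}\le\mu\eta G+\sqrt{\eta\zeta\mu\tr H_v}\le2\alpha/\sqrt W,
\]
so this mean is at most $\alpha\lambda/W$. Also $\E\norm{\xi_t}^4\le3\lambda^4/W^2$. Hence the last term has mean at most $\frac{(1+3^{1/4})^3}{12}L_2\lambda^3W^{-3/2}\le1.1\,\alpha\lambda/W$. In total,
\begin{equation}\label{eq:step}
\E[F(x_{t+1})-F(x_t)]\le\tfrac12\E\lin{\delta u_t,a_t+a_{t+1}}-\tfrac\eta2\E\norm{b_t}^2+3\alpha\lambda/W .
\end{equation}

\textbf{Step 2: partial time reversal.} Define the backward residual $\bar\xi_t=-\delta u_t+\eta a_{t+1}$. Let $\PP$ be the law of $(x_0,\dots,x_T)$. Define a second law $\QQ$ on paths as follows.
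\begin{itemize}
\item Draw $v_0$ as under $\PP$, and give $v_t$ independent $\cN(0,\eta\zeta I)$ increments.
\item Independently draw $u_T\sim\cN(0,r_T^2I)$, where $r_T^2=\E_\PP\norm{u_T}^2/n$.
\item For $t=T-1,\dots,0$, set $u_t=u_{t+1}-\eta\nabla_uF(u_{t+1},v_{t+1})+\bar\xi_t$, with independent $\bar\xi_t\sim\cN(0,\eta\zeta I)$.
\end{itemize}
Both path densities are products of Gaussian densities. Thus $\KL=\KL(\PP\|\QQ)$ satisfies
\begin{align*}
2\zeta\KL&=n\zeta\ln\frac{r_T^2}{r^2}+\frac1\eta\sum_t\E\big[\norm{\bar\xi_t}^2-\norm{\xi_t}^2+\norm{\delta v_t}^2-\norm{\xi'_t}^2\big]\\
&=n\zeta\ln\frac{r_T^2}{r^2}+\sum_t\E\big[-2\lin{\delta u_t,a_t+a_{t+1}}+\eta\norm{b_t}^2\big]+\eta\E\big[\norm{a_T}^2-\norm{a_0}^2\big],
\end{align*}
where expectations are under $\PP$. We have $nr_T^2\le3(nr^2+(\eta TG)^2+n\zeta\eta T)$ and $\eta T\le2\Delta/\alpha^2$. Using $n\zeta\le\Delta$ and $\alpha\le G$, we get $r_T^2/r^2\le3+18P_0$. So the first term is at most $\alpha\lambda\cdot4K=4\Delta$. The last term is at most $\Delta$ by \eqref{eq:par}. Also $\E F(x_0)-\inf F\le\Delta+r^2\tr H/2\le2\Delta$. Substituting \eqref{eq:step} and telescoping,
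\begin{equation}\label{eq:kl}
2\zeta\KL+\eta\sum_t\E\norm{b_t}^2\le4\Delta+8\Delta+12J\alpha\lambda+\Delta\le40\Delta .
\end{equation}

\textbf{Step 3: displacement in a window.} Fix $0\le k\le W$, and let $\sum^{(j)}$ denote the sum over $jW\le t<jW+k$. Under $\QQ$, the vectors $Z_j=\sum^{(j)}\bar\xi_t$ are independent Gaussians with variance at most $\zeta/\mu$ per coordinate. The inequality $\E_\PP X\le\KL+\ln\E_\QQ e^X$ gives
\[
\frac\mu{4\zeta}\sum_{j=0}^{J-1}\E\norm{Z_j}^2\le\KL+\frac{Jn}2\ln2 .
\]
From now on, expectations include the uniform index $j$. By \eqref{eq:par} and \eqref{eq:kl}, $\E\norm{Z_j}^2\le82\lambda^2$. Also $\E\norm{\sum^{(j)}\xi_t}^2\le n\zeta/\mu\le\lambda^2$. Summing the identity $2\delta u_t=\xi_t-\bar\xi_t+\eta(a_{t+1}-a_t)$ over the window gives
\[
\E\norm{u_{jW+k}-u_{jW}}^2\le\tfrac34(1+82+4)\lambda^2\le66\lambda^2 .
\]
Cauchy--Schwarz and \eqref{eq:kl} give $\E\norm{\eta\sum^{(j)}b_t}^2\le40\Delta/(\mu J)\le40\lambda^2$. We can therefore write $x_{jW+k}=x_{jW}+y_k+z_k$, where
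\[
y_k=\big(u_{jW+k}-u_{jW},\,-\eta{\textstyle\sum^{(j)}}b_t\big),\qquad z_k=\big(0,{\textstyle\sum^{(j)}}\xi'_t\big),
\]
and
\[
\E\norm{y_k}^2\le106\lambda^2,\qquad\E\norm{Hz_k}^2\le(\zeta/\mu)\tr H_v^2\le\alpha^2 .
\]

\textbf{Step 4: the filtered point.} Let bars denote averages over $0\le k<W$, so that $\hat x=x_{jW}+\bar y+\bar z$. The average true gradient over the window equals $\mu[(\sum\xi_t,0)-y_W]$, with the sum over the whole window. Its expected norm is at most $12\alpha$.

By A2, replacing $x_{jW+k}$ by $\hat x+y_k-\bar y$ changes the gradient by at most $\norm{H(z_k-\bar z)}$. This has mean at most $\alpha$ after averaging over $k$. Finally, the vectors $y_k-\bar y$ sum to zero, so Taylor expansion at $\hat x$ gives
\[
\E\Big\|\frac1W\sum_k\nabla F(\hat x+y_k-\bar y)-\nabla F(\hat x)\Big\|\le\frac{L_2}2\cdot106\lambda^2=53\alpha .
\]
Adding the three bounds proves the theorem. \qed

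\subsection{Proof of Theorem~\ref{thm:look}}
Each round uses budget $(p+2)G^2/\sigma_0^2$, which gives the stated total. Choose $q\in\{2,\dots,p\}$ with $L_q\lambda^q=\alpha$. Taylor expansion to degree $q-1$ shows that
\[
\sum_ic_i\nabla_uF(u_k+i\lambda e_k,v)=\lambda\nabla^2_{uu}F(u_k,v)e_k+O_p(\alpha).
\]
On the other hand, $\nabla_uF(u_{k+1},v)-\nabla_uF(u_k,v)$ equals $(\lambda/W)\nabla^2_{uu}F(u_k,v)e_k$ up to an error $L_2\lambda^2/(2W^2)\le\alpha/W$. So $m_k-\nabla_uF(u_k,v)$ is a term of norm $O_p(\alpha)$ plus a sum of independent noises. The noise has second moment at most $n\sigma_0^2(1+\sum_ic_i^2)=O_p(\alpha^2)$.

We have $\lin{\nabla_uF,e_k}\le-\norm{\nabla_uF}+2\norm{m_k-\nabla_uF}$ and $h_1\lambda/W\le\alpha$. The inner loop therefore lowers $\E F$ by at least
\[
\frac\lambda W\sum_k\E\norm{\nabla_uF(u_k,v)}-O_p(\alpha\lambda).
\]
With $b=\nabla_vF(u_W,v)$, the flat step lowers $\E F$ by at least
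\[
\frac{\E\norm b^2}{2\mu}-\frac{\sigma_0^2\tr H_v}{2\mu^2}\ge\lambda\E\norm b-\alpha\lambda .
\]
By A2 and symmetry of the Hessian, its flat rows form a matrix of norm at most $\mu$. Hence $\norm{\nabla_vF(u_k,v)}\le\norm b+\mu\lambda=\norm b+\alpha$. Summing over rounds gives $\E\norm{\nabla F(\hat x)}\le\Delta/(J\lambda)+O_p(\alpha)=O_p(\alpha)$. \qed

\section{Proof details for the lower bound}\label{app:lower}
Notation introduced here is local to this appendix. The constants $C,C_0,C_1,\dots$ do not depend on $n$ or $K$, and may be enlarged from line to line.

\begin{lemma}[Landscape]\label{lem:land}
There is an absolute constant $K_0\ge1$ such that, for all $n\ge47$ and $K\ge K_0$, some random $C^\infty$ function $\Phi$ on $\R^{1+n}$ has the following properties.

(a) $\Phi(0)-\inf\Phi\le K+1$, $\norm{\nabla\Phi}\le C_1\sqrt K$, and $\norm{\nabla^i\Phi}\le C_i$ for all $i\ge2$.

(b) There are at least $K/5$ indices $k$, each with a $\sigma$-field $\cF_k$, an $\cF_k$-measurable vector field $\Gamma_k$, and a deterministic function $\omega_k>0$. They satisfy $\sum_k\omega_k\le C_0$ and, at every fixed $x$,
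\begin{gather*}
\Pr\big[\norm{\nabla\Phi(x)}<\tfrac1{10}\,\big|\,\cF_k\big]\le e^{-n},\\
\E\big[\big(\norm{\nabla\Phi(x)-\Gamma_k(x)}^2-\omega_k(x)\big)_+\,\big|\,\cF_k\big]\le e^{-n}\omega_k(x).
\end{gather*}
\end{lemma}

\begin{lemma}[Cost of crossing it]\label{lem:info}
Suppose a procedure adaptively chooses finitely many points $x_t$ and $\sqrt{\rho_t}$-Lipschitz maps $\Psi_t$, and observes $\Psi_t(\nabla\Phi(x_t))+\cN(0,I)$. If always $\sum_t\rho_t\le nK/(160C_0)$, then its output satisfies $\norm{\nabla\Phi(\hat x)}\ge\frac1{10}$ with probability at least $1/2$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:land}}
Write $x=(s,z)\in\R\times\R^n$ and think of $s$ as time. The function will descend along a random path $z=y(s)$. Nested rooms surround the path, and their floors rise with time. Periodically a room closes, the path moves to a random place, and the room reopens there.

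\textbf{Construction.} Fix a smooth nondecreasing $\phi$ with $\phi=0$ on $(-\infty,0]$, $\phi=1$ on $[1,\infty)$ and $\phi'\le2$. For $1\le a\le b\le\infty$ define
\[
\theta(z)=\phi(\norm z-1),\qquad
\nu_{a,b}(z)=\int_0^{\norm z}\phi(r/a-1)\,\big(1-\phi(r/b-3)\big)\,dr .
\]
The \emph{funnel} $\nu_{a,b}$ vanishes for $\norm z\le a$ and has slope $1$ for $2a\le\norm z\le3b$. It is constant for $\norm z\ge4b$ and never exceeds $4b$. Derivatives of order $i\ge1$ of $\theta$ and $\nu_{a,b}$ are bounded by $C_i$, uniformly in $n,a,b$. Put
\[
\tau(s)=\int_0^s[\phi(r+1)-\phi(r-K-1)]\,dr,\qquad\psi(s)=\int_0^s[1-2\phi(r-K)]\,dr .
\]

For $m\ge-2$ set $R_m=10^{120(9/8)^m}$, $T_m=R_{m+2}$ and $\ell_m=\sqrt{R_{m+1}R_{m+2}}$. Then
\[
R_{m+1}/\ell_m=\ell_m/T_m=R_{m+1}^{-1/16},\qquad\sum_{m\ge-2}R_m^{-1/16}<10^{-5}.
\]
Let $K_0=T_1$, and let $M\ge1$ be the largest $m$ with $T_m\le K$.

For $1\le m\le M$ and $1\le j\le K/T_m$, the $j$th \emph{window} of level $m$ is $[jT_m-5\ell_m,jT_m]$. It consists of five \emph{phases} of length $\ell_m$. The function $\phi_{m,j,i}(s)=\phi((s-jT_m)/\ell_m+6-i)$ rises from $0$ to $1$ during phase $i$. Let $U_{m,j}$ be independent and uniform in the ball of radius $R_{m+1}/16$ in $\R^n$, and let $U_{m,0}=0$. Define
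\begin{align*}
e_m&=\textstyle\sum_j(\phi_{m,j,1}-\phi_{m,j,4}),&
y_m&=\textstyle\sum_j\phi_{m,j,2}\,(U_{m,j}-U_{m,j-1}),\\
\beta_m&=\textstyle\sum_j(\phi_{m,j,3}-\phi_{m,j,5}),&
A_m&=\textstyle T_m+3\tau-3T_m\sum_j\phi_{m,j,4}.
\end{align*}
At the boundary levels set $e_0=\beta_0=1$, $A_0=0$, $A_{M+1}=T_{M+1}+3\tau$ and $\beta_{M+1}=1-\phi(4s/K)$. For $m\ge1$ we have $T_m/2\le A_m\le5T_m$, so $A_{m+1}\ge A_m$.

Let $y=\sum_{l=1}^My_l$ and $c_m=\sum_{l=\max\{m,1\}}^My_l$. Then
\begin{equation}\label{eq:centers}
\norm{c_m-y}\le\frac{R_m}8,\qquad\norm y\le\frac{R_{M+1}}8,\qquad\norm{c_m'}\le1,\qquad\norm{c_m^{(i)}}\le C_iR_m^{1-i}\quad(i\ge1).
\end{equation}
For $0\le m\le M$ define an outer wall, an inner wall, and their mixture:
\[
W_m=\theta\Big(\frac{z-c_m}{R_m}\Big),\qquad\hat W_m=\theta\Big(\frac{z-c_{m-1}}{4R_{m-1}}\Big),\qquad\Theta_m=(1-e_m)W_m+e_m\hat W_m .
\]
Let $\nu_m=\nu_{R_{m-2},R_m}$ for $m\le M$, and $\nu_{M+1}=\nu_{R_0,R_{M+1}}$. With $w=z-y(s)$, set
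\begin{equation}\label{eq:Phi}
\Phi=\sum_{m=0}^M(A_{m+1}-A_m)\Theta_m+\sum_{m=0}^{M+1}\beta_m\nu_m(w)+\nu_{R_{M+1},\infty}(z)-\psi(s).
\end{equation}
By \eqref{eq:centers}, both walls of level $m$ equal $0$ for $\norm w\le3R_{m-1}$ and equal $1$ for $\norm w\ge3R_m$. Moreover $\hat W_m=1$ for $\norm w\ge9R_{m-1}$. Consequently $\hat W_m\ge W_m$ and $\Theta_{m-1}\ge\Theta_m$.

\textbf{Part (a).} We have $\Phi(0)=0$ and $\Phi\ge-\psi\ge-K-1$.

Each wall term of level $m$ has the form $a(s)\theta((z-c(s))/R)$ with $R\ge R_{m-1}$. Here $|a^{(i)}|\le C_iR_{m+3}R_{m-1}^{-i}$ for $i\ge0$, because $\tau$ cancels in $A_{m+1}-A_m$ for $m\ge1$. Also $\norm{c^{(i)}}\le C_iR_{m-1}^{1-i}$ for $i\ge1$. Since $(9/8)^4<1.61$, the chain rule bounds the $i$th derivative of this term by
\begin{equation}\label{eq:wall}
C_iR_{m+3}R_{m-1}^{-i}\le C_iR_{m-1}^{1.61-i}.
\end{equation}
For $i\ge2$ these bounds are summable over $m$. For $i=1$ their sum is at most $CR_{M-1}^{0.61}\le C\sqrt K$.

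In a funnel term, the contribution in which only $\beta_m$ is differentiated is at most $C_iR_m/\ell_m$, or $C_iR_{M+1}/K$ if $m=M+1$. These bounds are summable. The other contributions are at most $C_i$. For $m\le M$ they vanish unless $R_{m-2}\le\norm w\le4R_m$, which holds for at most three $m$. The last two terms of \eqref{eq:Phi} have bounded derivatives. This proves (a).

\textbf{Location of small gradients.} We claim that
\begin{equation}\label{eq:end}
\norm{\nabla\Phi(s,z)}<\tfrac1{10}\quad\Longrightarrow\quad K<s<K+1\ \text{ and }\ \norm w<R_0 .
\end{equation}
Write $\Phi+\psi=\sum_la_l(s)\chi_l(z-\gamma_l(s))$, where $a_l\ge0$, each $\chi_l$ is radial and nondecreasing, and $\norm{\gamma_l'}\le1$. Wherever $\nabla\chi_l\ne0$, \eqref{eq:centers} gives $\norm{z-\gamma_l}\ge8\norm{\gamma_l-y}$. So $\nabla\chi_l$ makes an angle below $60^\circ$ with $w$. At a point with $\norm{\nabla\Phi}<\frac1{10}$ it follows that
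\begin{equation}\label{eq:small}
\sum_la_l\norm{\nabla\chi_l}<\tfrac15,\qquad|V-\psi'|<\tfrac3{10},\qquad\text{where }V=\sum_la_l'\chi_l .
\end{equation}
In particular, no funnel with coefficient $1$ has slope $1$ at this point. Since $\beta_0=1$, either $\norm w<2R_{-2}$ or $\norm w>3R_0$. In the first case $V=0$. Then $|\psi'|<\frac3{10}$, which gives \eqref{eq:end}.

Suppose instead that $\norm w>3R_0$. If $s\le0$, then $\beta_{M+1}=1$ and one of $\nu_{M+1}$, $\nu_{R_{M+1},\infty}$ has slope $1$. This is impossible, so $s>0$. With $\Theta_{M+1}=0$,
\[
V=\sum_{m=1}^{M+1}A_m'(\Theta_{m-1}-\Theta_m)+\sum_{m=1}^M(A_{m+1}-A_m)e_m'(\hat W_m-W_m)+\sum_{m=1}^{M+1}\beta_m'\nu_m(w).
\]
The weights $\Theta_{m-1}-\Theta_m$ are nonnegative and sum to $\Theta_0=1$. Let $1\le m\le M$, and suppose $\Theta_{m-1}>\Theta_m$ or $\hat W_m>W_m$. Then $3R_{m-2}<\norm w<3R_m$, so $\nu_m$ has slope $1$ and $\beta_m<1$. Hence $s$ is not in a phase 4 of level $m$, which means $A_m'=3\tau'$ and $e_m'\ge0$. Also $A'_{M+1}=3\tau'$.

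The last sum in $V$ is at least $-\sum_m8R_m/\ell_m-32R_{M+1}/K\ge-\frac1{10}$. Thus $V\ge3\tau'-\frac1{10}$. But $3\tau'-\psi'\ge1$ for $s\ge0$, which contradicts \eqref{eq:small}. This proves \eqref{eq:end}.

\textbf{Part (b).} Call an integer $k\in[K/4,K/2]$ \emph{good} if, for every $1\le m\le M$, the interval $[k,k+\ell_m]$ meets no window of level $m$. At most $\sum_m7\ell_mK/T_m\le K/100$ integers are excluded, so at least $K/5$ are good. For a good $k$, let $\cF_k$ be generated by the $U_{m,j}$ with $jT_m<k$. Put
\[
\omega_k(s,z)=C\,(1+|\min\{s,K\}-k|)^{-2},
\]
with $C$ fixed below. Then $\sum_k\omega_k\le4C=:C_0$. For $s<k$ the gradient of $\Phi$ is $\cF_k$-measurable, and we take $\Gamma_k=\nabla\Phi$.

For $s\ge k$, let $\bar m$ be the highest level that completes a phase 2 in $(k,s]$, with $\bar m=0$ if there is none. The last window of each level ends after $K/2$. So each level $m$ has a full window inside $(k,k+T_m]\cap(k,K]$. This has two consequences.
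\begin{itemize}
\item We have $\min\{s,K\}-k\le T_{\bar m+1}=R_{\bar m+3}$, and $\bar m=M$ if $s\ge K$. For $\bar m=M$ the inequality uses $K<T_{M+1}$.
\item No window of a level $m\ge\bar m+2$ has begun in $(k,s]$. Such a window would begin after $k+\ell_m\ge k+T_{m-1}$, by which time level $m-1$ has completed a window.
\end{itemize}
Hence $e_m=\beta_m=0$ and $c_m=c_m(k)$ for $\bar m+2\le m\le M$. Level $\bar m+1$ has at most entered its phase 2. So $\beta_{\bar m+1}=0$, and $c_{\bar m+1}$ differs from $c_{\bar m+1}(k)$ only when $1-e_{\bar m+1}=0$. Also $\beta_{M+1}=0$, since $s\ge K/4$.

Now modify \eqref{eq:Phi} in two ways. In $W_m$ with $m>\bar m$, replace $c_m(s)$ by $c_m(k)$. Replace $W_m$ and $\nu_m$ for $m\le\bar m$, and $\hat W_m$ for $m\le\bar m+1$, by their constant values at infinity. On the interval of $s$ that has this value of $\bar m$, the modified function is $\cF_k$-measurable. Let $\Gamma_k$ be its gradient there, using one-sided derivatives at the left endpoint.

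The first replacement changes nothing on this interval. The second changes nothing where $\norm w>9R_{\bar m}$. By \eqref{eq:wall} and the funnel bounds,
\[
\norm{\nabla\Phi-\Gamma_k}^2\le C'R_{\bar m}^{1.22}\,\mathbf 1\{\norm w\le9R_{\bar m}\}
\]
for an absolute constant $C'$. Since $2(9/8)^3<2.85$, we also have $\omega_k\ge CR_{\bar m}^{-2.85}/4$. Take $C=4C'R_0^{4.1}$. If $\bar m=0$, then $\norm{\nabla\Phi-\Gamma_k}^2\le\omega_k$ always.

If $\bar m\ge1$, then $y_{\bar m}(s)$ is a fixed convex combination of at most two variables $U_{\bar m,j}$, both independent of $\cF_k$. One of them has weight at least $1/2$. Conditioning on all the other variables and comparing volumes gives
\[
\Pr\big[\norm w\le9R_{\bar m}\,\big|\,\cF_k\big]\le\big(288R_{\bar m}^{-1/8}\big)^n\le e^{-n}R_{\bar m}^{-n/10}\le e^{-n}R_{\bar m}^{-4.1}.
\]
The middle step uses $R_0^{1/40}=1000>288e$. This proves the second inequality of (b). Together with \eqref{eq:end}, it also proves the first. \qed

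\subsection{Proof of Lemma~\ref{lem:info}}
Let $X_k=\sum_t\rho_t\omega_k(x_t)$. Since $\sum_kX_k\le nK/160$, some index $k$ has $\E X_k\le n/32$. For this $k$, $\Pr[X_k>n/8]\le1/4$. Modify the procedure so that it stops just before any query that would take $X_k$ above $n/8$. It suffices to show that the modified procedure finds a point with $\norm{\nabla\Phi}<\frac1{10}$ with probability at most $1/4$.

Let $\PP$ be the joint law of the landscape and the run. Let $\QQ$ be the joint law when answers use $\Gamma_k$ in place of $\nabla\Phi$. Put
\[
\mathcal E=\sum_t\rho_t\norm{\nabla\Phi(x_t)-\Gamma_k(x_t)}^2,
\]
and let $B$ be the event that $\mathcal E>n/4$ or $\norm{\nabla\Phi(\hat x)}<\frac1{10}$.

Under $\QQ$, the run is independent of $\Phi$ given $\cF_k$. So Lemma~\ref{lem:land}(b) applies to the query points and to $\hat x$. It gives $\E_\QQ(\mathcal E-X_k)_+\le e^{-n}n/8$. Since $X_k\le n/8$, Markov's inequality and the first part of (b) yield $\QQ(B)\le2e^{-n}$.

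Define a hybrid law $\PP'$. It answers with $\nabla\Phi$ as long as the running value of $\mathcal E$, including the current query, is at most $n/4$. Afterwards it answers with $\Gamma_k$. Runs under $\PP$ and $\PP'$ with the same randomness agree until this switch, and both lie in $B$ if it occurs. Hence $\PP'(B)=\PP(B)$.

The likelihood ratio is
\[
\frac{d\PP'}{d\QQ}=\exp\sum_t\Big(\lin{\delta_t,\gamma_t}-\tfrac12\norm{\delta_t}^2\Big),
\]
where $\gamma_t$ is the standard Gaussian noise under $\QQ$. The shifts $\delta_t$ are predictable given the landscape, and $\sum_t\norm{\delta_t}^2\le n/4$. The square of this ratio is a mean-one exponential martingale times $\exp\sum_t\norm{\delta_t}^2$, so its $\QQ$-mean is at most $e^{n/4}$. By Cauchy--Schwarz, $\PP(B)\le(2e^{-3n/4})^{1/2}<1/4$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Work in the eigenbasis of $H$. Replace $\mu$ by $\min\{\mu,h_1\}$, which changes neither $d'$ nor $\Lambda^\flat$. We still have $\mu^q\le L_q\alpha^{q-1}$ for $2\le q\le p$.

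\textbf{Blocks.} Take $I_0=\{3,\dots,50\}$ and $I_j=\{50\cdot2^{j-1}+1,\dots,50\cdot2^j\}$ for $j\ge1$, as long as $50\cdot2^j\le d'$. Let
\[
\kappa_j=\min\{h_{50\cdot2^j},\mu\},\qquad S=\sum_j|I_j|\kappa_j .
\]
The quantity $2|I_j|\kappa_j$ bounds the contribution to $\Lambda^\flat$ of the indices from $50\cdot2^j$ to $50\cdot2^{j+1}$. So $S\ge\Lambda^\flat/2$.

Discard the blocks with $|I_j|<S/(8\mu)$. Their total size is at most $S/(4\mu)$. The weights $\pi_j=|I_j|\kappa_j/S$ of the remaining blocks therefore satisfy
\[
3/4\le\sum_j\pi_j\le1,\qquad\pi_j\ge\kappa_j/(8\mu).
\]

\textbf{The objective.} For each remaining block put
\[
\alpha_j=\alpha\sqrt{\pi_j},\qquad\lambda_j=\alpha_j/\kappa_j,\qquad K_j=\kappa_j\Delta/\alpha^2\ge1 .
\]
Draw independent landscapes $\Phi_j$ on $\R^{I_j}$ from Lemma~\ref{lem:land}, with $n=|I_j|-1$ and $K=K_0K_j$. Let $c=c'_p/\sqrt D$ for a small constant $c'_p$, and set
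\[
F(x)=c\sum_j\alpha_j\lambda_j\Phi_j(x_{I_j}/\lambda_j),\qquad f(x;\xi_i)=F(x)+\lin{\xi_i,x}.
\]
Here $\xi_1,\dots,\xi_N$ are equally spaced on the circle of radius $G/2$ in coordinates $1$ and $2$, so they sum to zero. For $c'_p$ small enough, Lemma~\ref{lem:land}(a) gives A1--A3:
\begin{itemize}
\item The gap is at most $2cK_0\sum_j\alpha_j\lambda_jK_j=2cK_0\Delta\sum_j\pi_j\le\Delta$.
\item We have $\norm{\nabla F}^2\le c^2C_1^2K_0\sum_j\alpha_j^2K_j\le c^2C_1^2K_0\mu\Delta\le G^2/4$.
\item The Hessian is block diagonal, and block $j$ has norm at most $cC_2\kappa_j\le\kappa_j$. This gives A2.
\item For $2\le q\le p$, the norm of $\nabla^{q+1}F$ is at most the largest block norm. That is at most
\[
cC_{q+1}\max_j\frac{\kappa_j^q}{\alpha^{q-1}\pi_j^{(q-1)/2}}\le cC_{q+1}8^{(q-1)/2}\frac{\mu^q}{\alpha^{q-1}}\le L_q .
\]
\end{itemize}

\textbf{Reduction to Lemma~\ref{lem:info}.} Every per-sample gradient has norm at least $G/2$. On such vectors, $\mathrm{clip}(\cdot,C_t)$ equals $C_t/C_t'$ times the projection onto the ball of radius $C_t'=\max\{C_t,G/2\}$. The latter map is $(2C_t/G)$-Lipschitz.

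Fix $j$ and condition on the other landscapes. Then $g_t/\sigma_t$ is an observation of $\Phi_j$ of the form in Lemma~\ref{lem:info}, with $\rho_t=4c^2\alpha_j^2C_t^2/(G^2\sigma_t^2)$. Since $P\le2DG^2\Delta S/\alpha^4$,
\[
\sum_t\rho_t\le8Dc^2\pi_jS\Delta/\alpha^2=8(c'_p)^2|I_j|K_j .
\]
For small $c'_p$ this meets the hypothesis of Lemma~\ref{lem:info}. So, with probability at least $1/2$, block $j$ of $\nabla F(\hat x)$ has norm at least $c\alpha_j/10$.

Let $Y$ be the total weight $\pi_j$ of the blocks for which this happens. Then $Y\le1$ and $\E Y\ge3/8$. Hence
\[
\E\norm{\nabla F(\hat x)}\ge\frac{c\alpha}{10}\,\E\sqrt Y\ge\frac{3c\alpha}{80}.
\]
This bound holds on average over the landscapes, so it holds for some fixed choice of them. \qed

\end{document}
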